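\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,booktabs}

\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\EV}{\mathcal{E}}
\newcommand{\bini}{\widehat{\beta}^{(0)}}
\newcommand{\ben}{\widehat{\beta}^{EN}}
\newcommand{\tx}{\widetilde{x}}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\newappendix}[2]{%
  \section*{Appendix #1: #2}%
  \setcounter{equation}{0}\setcounter{lem}{0}\setcounter{subsection}{0}%
  \renewcommand{\theequation}{#1\arabic{equation}}%
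  \renewcommand{\thelem}{#1\arabic{lem}}%
  \renewcommand{\thesubsection}{#1.\arabic{subsection}}}

\begin{document}

\title{\textbf{Exactly Normal Finite Impulse Response System Identification for Every Noise Distribution at the Minimal Sample Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive estimators of a finite impulse response system are asymptotically normal and efficient for each regular noise density. Yet there is no sample size at which a user who does not know the noise can rely on the normal approximation. We show that normality can be guaranteed, and we determine how much data the guarantee costs. For any $s>0$ and $\delta\in(0,1)$, we construct a randomized sequential estimator whose error coincides with an $\N(0,s^2I_p)$ vector outside an event of probability at most $\delta$. This holds for every impulse response and every distribution of the independent, identically distributed noise, with no density, symmetry or moment condition. If $s,\delta\to0$ and $2s^2\log(1/\delta)\to r_0^2\in(0,\infty)$, its sample size $N$ satisfies
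\[
s^2N\xrightarrow{p}\sup_{\Delta\ne0}\frac{\min\{\|\Delta\|^2,r_0^2\}}{2D(\Delta)},
\]
where $D(\Delta)$ is the mutual information between the regressor and the residual of a model with parameter error $\Delta$. For $r_0=0$ the limit is the Cram\'er--Rao lower bound. A strong converse shows that these limits cannot be improved at any noise distribution. Full efficiency is therefore compatible with any subexponentially small departure from normality, and for Gaussian inputs and finite Fisher information it is incompatible with an exponentially small one.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}Linear system identification; Adaptive estimation; Finite-sample normality; Sequential estimation; Mutual information.\par}

\section{Introduction}

An identification experiment delivers a model together with a description of its error, and that description is nearly always a normal distribution. Confidence ellipsoids, order tests and regularization methods all start from it. For a finite impulse response (FIR) system with Gaussian noise of known variance, the least squares (LS) error has a known normal distribution given the input \cite{ljung}. For other noise, normality is only a limit, and LS is inefficient.

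Efficiency can be restored without knowing the noise. This is the subject of adaptive estimation \cite{stein56,stone,bickel,kreiss}. Liu and Mu \cite{liumu} recently studied it for FIR systems. They insert a kernel density estimate into the likelihood, which gives an estimated maximum likelihood estimator and a profiled version (epMLE) akin to minimum-entropy estimation \cite{wtp}. Under smoothness and positivity conditions on the noise density, they obtain asymptotic normality with the Cram\'er--Rao lower bound (CRLB) as covariance. Results of this kind are limits at a fixed noise distribution. The sample size at which the limit becomes accurate depends on that distribution, so some noise knowledge is still needed to trust the error description.

Finite-sample methods avoid this dependence but deliver less than an error distribution. Sign-perturbed sums and related permutation methods give confidence regions with exact coverage \cite{sps,kolumban}. Gupta, Lee and Price \cite{glp} bound the error of symmetric location estimation by a smoothed Fisher information. Compton and Schramm \cite{compton} match the known-noise rate in regression, up to logarithmic factors, for symmetric log-concave noise.

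Prescribed error distributions are available when the noise is known up to a few parameters. Stein's two-stage procedure \cite{stein45} produces an exact Student error of given scale from Gaussian noise of unknown variance. The distribution-free counterpart of Chow and Robbins \cite{chow} is valid only in the limit, and so is the conversion of regular experiments into Gaussian ones in Le Cam's theory \cite{lecam}. Closest to our aim, Lou, Bresler and Pananjady \cite{lbp} convert an observation with known Laplace, Erlang or uniform noise into a Gaussian observation. Their total variation error is exponentially small in the variance of the target, so accuracy is paid for by a large loss of information.

Two questions thus remain. Can an estimator have a prescribed normal error, to any prescribed accuracy, simultaneously for all noise distributions? If so, how many samples does it need? We answer both. The answer to the second is governed by the limit of the epMLE criterion. In \cite{liumu} this function serves to ensure identifiability. We show that its whole shape, of which the CRLB sees only the curvature at the maximum, determines the sample size.

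Our contributions are as follows.
\begin{enumerate}[(i)]
\item We construct a sequential estimator whose error is exactly $\N(0,s^2I_p)$ outside an event of probability at most $\delta$, for every noise distribution and all $s$ and $\delta$ (Theorem \ref{thm:exact}).
\item We find the limit of its normalized sample size and prove a matching strong converse at every noise distribution (Theorems \ref{thm:upper} and \ref{thm:lower}). The limit is the CRLB whenever $\log(1/\delta)=o(s^{-2})$.
\item We deduce that methods designed for Gaussian noise, including feedback experiments, can be run under unknown noise with their finite-sample probabilities preserved up to $\delta$ (Theorem \ref{thm:transfer}).
\item For Gaussian inputs, we show that the CRLB is lost when $\delta$ is exponentially small, and that a normal error then costs no more data than a confidence ball (Theorem \ref{thm:gauss}).
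\end{enumerate}

Several ingredients come from elsewhere. Reporting a random value once it is the same for all remaining states is the principle of coupling from the past and of multishift coupling \cite{propp,wilson}. Our test statistics are permutation e-values \cite{vovk,koning}, one family of which imitates maximum mutual information decoding \cite{csiszar}. The score function is selected by score matching, as in \cite{feng}, and the converse uses the change of measure of sequential testing \cite{chernoff}. What is new, to our knowledge, is the accept--reject correction performed under all hypotheses at once, together with a screening step that makes them agree at the optimal time.

Section \ref{sec:2} states the problem and defines the information quantities. Section \ref{sec:3} gives the estimator and the main theorems. Section \ref{sec:4} discusses their use and limitations, Section \ref{sec:5} works out examples, and Section \ref{sec:6} concludes.

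\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\Delta\rangle\eq(1+\|\Delta\|^2)^{1/2}$, $a\wedge b\eq\min\{a,b\}$ and $a_+\eq\max\{a,0\}$, and we set $1/\infty=0$. The density of $\N(0,s^2I_p)$ is $\varphi_s$. Shannon entropy and mutual information are $H(\cdot)$ and $\MI(\cdot\,;\cdot)$, with natural logarithms. The symbols $\xrightarrow{p}$, $O_p$ and $o_p$ have their usual meaning, and $\E_\pi$ is the average over all permutations $\pi$ of $\{1,\dots,n\}$.

\section{Preliminaries}\label{sec:2}

\subsection{Finite impulse response systems}
We observe an FIR system of fixed, known order $p$,
\begin{equation}\label{fir}
y_k=x_k^T\beta_0+\varepsilon_k,\qquad x_k=[u_{k-1},\dots,u_{k-p}]^T,\qquad k=1,2,\dots,
\end{equation}
where $\beta_0\in\R^p$ is unknown. The following two assumptions are in force throughout.

\begin{assum}\label{asp1}
The inputs $u_k$ are independent and identically distributed (i.i.d.), with $\E u_k=0$, $\E u_k^2=\sigma_u^2>0$ and $\E u_k^4<\infty$.
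\end{assum}

\begin{assum}\label{asp2}
The noises $\varepsilon_k$ are i.i.d. with an arbitrary distribution $F$ on $\R$, and are independent of the input.
\end{assum}

We write $(u,x,\varepsilon)$ for a copy of $(u_{k-1},x_k,\varepsilon_k)$.

\subsection{Estimators with a prescribed error distribution}
A \emph{sequential estimator} $(N,\widehat\beta)$ reads the pairs $(x_k,y_k)$ in order, stops at an almost surely finite stopping time $N$, and reports $\widehat\beta$. It may use independent random numbers.

\begin{defn}
A sequential estimator is $(s,\delta)$-normal if, for every $\beta_0\in\R^p$ and every $F$, the total variation distance between the distribution of $\widehat\beta$ and $\N(\beta_0,s^2I_p)$ is at most $\delta$.
\end{defn}

For $\delta<1/2$ no fixed sample size can achieve this, because Gaussian noise of very large variance makes a fixed sample nearly uninformative. We associate with $(s,\delta)$ the radius
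\begin{equation}\label{radius}
r\eq s\sqrt{2\log(2/\delta)}.
\end{equation}
Roughly, the normal shape of the error must be reproduced up to distance $r$ from $\beta_0$.

\subsection{Fisher information}
Fix a countable set $\mathcal G$ of smooth, compactly supported functions that is dense among all such functions for the norm $\sup|g|+\sup|g'|$. The Fisher information of $F$ is
\begin{equation}\label{fisher}
\FI(F)\eq\sup_{g\in\mathcal G}\big\{2\E g'(\varepsilon)-\E g(\varepsilon)^2\big\}\in(0,\infty].
\end{equation}
It is finite if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then it equals this integral \cite[Theorem 4.2]{huber}. In that case $\sqrt f$ is locally absolutely continuous and $\int((\sqrt f)')^2=\FI(F)/4$. According to the CRLB, covariance $s^2I_p$ calls for $1/(s^2\sigma_u^2\FI(F))$ samples when $F$ is known.

\subsection{Information in the residual}
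The model $\beta_0-\Delta$ leaves the residual $\varepsilon+x^T\Delta$. Define
\begin{equation}\label{D}
D(\Delta)\eq\MI(x;\varepsilon+x^T\Delta)\in[0,\infty].
\end{equation}
When the differential entropies of $\varepsilon+x^T\Delta$ and $\varepsilon$ are finite, $D(\Delta)$ is their difference. In the notation of \cite{liumu}, it then equals $L_{epM}(\beta_0)-L_{epM}(\beta_0-\Delta)$, the drop of the limiting profiled log-likelihood. Our results are expressed through
\begin{equation}\label{V}
V(r)\eq\sup_{\Delta\ne0}\frac{\|\Delta\|^2\wedge r^2}{2D(\Delta)}\quad(r>0),\qquad V(0)\eq\frac1{\sigma_u^2\FI(F)}.
\end{equation}

\begin{prop}\label{prop:V}
For every $F$, the function $V$ is finite, nondecreasing and continuous on $[0,\infty)$.
\end{prop}

\section{An exactly normal estimator}\label{sec:3}

If $\beta_0=b$, all reorderings of the residuals $y_k-x_k^Tb$ are equally likely. Under that hypothesis the conditional distribution of any proposed estimate $Z$ can be computed, and an accept--reject step turns $Z$ into a vector $\zeta(b)$ with distribution $\N(b,s^2I_p)$. We do this for all $b$ at once, with common random numbers. The vector $\zeta(\beta_0)$ is then exactly normal. Although $\beta_0$ is unknown, we can report $\zeta(\beta_0)$ as soon as $\zeta$ is constant on a confidence set. The main task is to design $Z$ so that this happens as early as possible.

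\subsection{Construction}
The exactly normal estimator (ENE) has three stages. It uses an integer $j=j(s)\ge1$ and a number $K=K(s)>0$. Its normality holds for any choice of these. For efficiency we use the slowly growing choice in Section \ref{sec:A2}, which depends only on $s$ and $p$.

The first and third stages use a simple robust statistic. For a stretch of $2m$ consecutive samples, renumbered from $1$, put $d_i\eq x_{2i}-x_{2i-1}$ and
\begin{equation}\label{R}
R_m(b)\eq\sum_{i=1}^m\frac{d_i}{1+\|d_i\|}\tanh\big(y_{2i}-y_{2i-1}-d_i^Tb\big).
\end{equation}

\subsubsection{Pilot stage}
Take $2m_0$ samples, where $m_0=\lceil s^{-3/2}\rceil$. The initial estimate $\bini$ is the first point $b$, in a fixed enumeration of $\mathbb Q^p$, with $\|R_{m_0}(b)\|<m_0^{0.51}$. If there is none, put $\bini=0$.

The same samples are used to tune the second stage. A \emph{classifier} is a pair $c=(a,w)$ of the following kind. The map $a$ labels the cells of a finite partition of $\R^p$ into boxes with rational or infinite endpoints. For each $t\in\R$, $w(\cdot|t)$ is a strictly positive probability vector on the labels. Each $w(i|\cdot)$ is continuous and piecewise linear, has finitely many rational nodes with rational values, and is constant beyond the extreme nodes. Put
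\begin{equation}\label{J}
J_c(\Delta)\eq H(a(x))+\E\log w\Big(a(x)\,\Big|\,\frac{\varepsilon+x^T\Delta}{\langle\Delta\rangle}\Big).
\end{equation}
This is a lower bound for $D(\Delta)$ that measures how well $c$ predicts the regressor from the residual.

A \emph{tuning} is a list $\Theta=(v,\eta,B,g,\mathcal C)$. Here $v>0$ and $\eta\in(0,1/2)$ are rational, $B\ge1$ is an integer, $g\in\mathcal G$ satisfies $|g|,|g'|,|g''|\le B$, and $\mathcal C$ is a finite nonempty set of classifiers. Enumerate the tunings as $\Theta_1,\Theta_2,\dots$. Let $\psi_B$ denote clipping to $[-B,B]$, applied to each coordinate, and define
\begin{gather*}
\kappa_1\eq\Cov(\psi_B(u),u),\qquad \kappa_2\eq\Var\psi_B(u),\\
\alpha\eq\kappa_1\E g'(\varepsilon),\qquad\omega\eq\kappa_2\Var g(\varepsilon),\qquad \rho\eq\frac{\eta}{32pB^6(1+v)}.
\end{gather*}
The \emph{margin} $\mu(\Theta,r)$ is the smallest of the three numbers
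\begin{equation}\label{margin}
2\alpha-\omega-\frac{1+4\eta}{v},\quad B-\E\|x\|^2,\quad
\inf_{\|\Delta\|\ge\rho}\Big\{\max_{c\in\mathcal C}J_c(\Delta)-(1+\eta)\frac{\|\Delta\|^2\wedge r^2}{2v}\Big\}.
\end{equation}
A positive margin will mean that $v/s^2$ samples suffice.

Compute $\widehat\alpha$, $\widehat\omega$ and $\widehat\mu$ from the same formulas, with the distribution of $(x,\varepsilon)$ replaced by the empirical distribution of the pilot pairs $(x_k,y_k-x_k^T\bini)$. Among those of $\Theta_1,\dots,\Theta_j$ with $\widehat\mu\ge2/j$, select the first one with the smallest $v$.

\subsubsection{Main stage}
Discard $p$ samples, take the next $n=\lceil v/s^2\rceil$, and renumber them from $1$. Write them as $y=X\beta_0+[\varepsilon_1,\dots,\varepsilon_n]^T$. For $b\in\R^p$ let $e_k(b)\eq y_k-x_k^Tb$, and let
\[
y^{b,\pi}\eq Xb+[e_{\pi(1)}(b),\dots,e_{\pi(n)}(b)]^T
\]
be the output obtained by permuting the residuals of the model $b$. Define
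\[
\tx_k\eq\psi_B(x_k)-\frac1n\sum_{l=1}^n\psi_B(x_l),\qquad S(b;y)\eq\sum_{k=1}^n\tx_k\,g(e_k(b)).
\]
The \emph{proposal} is a randomized one-step estimate,
\begin{equation}\label{Z}
Z\sim\N(\widetilde\beta(y),\tau^2I_p),\qquad
\widetilde\beta(y)\eq\bini+\frac{S(\bini;y)}{n\widehat\alpha},\qquad
\tau^2\eq s^2\Big(1-\frac{\widehat\omega}{v\widehat\alpha^2}\Big).
\end{equation}
Since $2\widehat\alpha-\widehat\omega\ge(1+4\eta)/v$ and $\widehat\alpha^2\ge\widehat\omega(2\widehat\alpha-\widehat\omega)$, we have $\widehat\alpha\ge1/(2v)$ and $\eta s^2\le\tau^2\le s^2$.

Next we measure the evidence against each $b$. For $\lambda\in\R^p$, and for a classifier $c=(a,w)$ with label counts $n_i=\#\{k:a(x_k)=i\}$, put
\[
\EV_\lambda(b;y)\eq\frac{\exp\{\lambda^TS(b;y)\}}{\E_\pi\exp\{\lambda^TS(b;y^{b,\pi})\}},\qquad
\EV_c(b;y)\eq\frac{n!}{\prod_in_i!}\prod_{k=1}^nw\Big(a(x_k)\,\Big|\,\frac{e_k(b)}{\langle b-\bini\rangle}\Big).
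\]
The first family detects small parameter errors and the second detects large ones. We combine them as
\[
\EV(b;y)\eq\sum_{\lambda\in s\mathbb Z^p,\ \|\lambda\|\le1}\frac{c_p\,\EV_\lambda(b;y)}{(1+\|\lambda\|/s)^{p+1}}+\frac1{2|\mathcal C|}\sum_{c\in\mathcal C}\EV_c(b;y),
\]
where $c_p\sum_{i\in\mathbb Z^p}(1+\|i\|)^{-p-1}=1/2$. For all $b$ and $y$,
\begin{equation}\label{evalue}
\E_\pi\,\EV(b;y^{b,\pi})\le1.
\end{equation}
Indeed, each $\EV_\lambda$ has permutation average $1$. The permutation average of $\EV_c$ is the sum of $\prod_kw(i_k\,|\,e_k(b)/\langle b-\bini\rangle)$ over the label sequences $(i_k)$ with counts $(n_i)$, and the sum over all label sequences is $1$.

A proposal $z$ is screened out unless there is enough evidence against all models distant from it. The screening weight is
\begin{equation}\label{gate}
\chi(z;y)\eq1\wedge G(z;y)_+,\qquad
G(z;y)\eq\inf_{\|b-z\|\ge Ks}\Big\{\log\EV(b;y)-(1+\eta)\frac{\|b-z\|^2\wedge r^2}{2s^2}\Big\}.
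\end{equation}
Under the hypothesis $b$, the screened proposal has the sub-probability density
\begin{equation}\label{q}
q_b(z)\eq\E_\pi\big[\varphi_\tau\big(z-\widetilde\beta(y^{b,\pi})\big)\,\chi(z;y^{b,\pi})\big].
\end{equation}

Draw independent variables $U,U_1,U_2,\dots$, uniform on $[0,1]$, and $W_1,W_2,\dots\sim\N(0,4s^2I_p)$. For every $b$, set $\zeta(b)=Z$ if
\begin{equation}\label{accept}
U<A_b\eq\chi(Z;y)\,\frac{\varphi_s(Z-b)}{\max\{q_b(Z),\varphi_s(Z-b)\}}.
\end{equation}
Otherwise set $\zeta(b)=W_i$ for the first $i$ such that
\begin{equation}\label{resample}
U_i<\frac{\big(\varphi_s(W_i-b)-q_b(W_i)\big)_+}{M_b\,\varphi_{2s}(W_i)},\qquad
M_b\eq\sup_z\frac{\varphi_s(z-b)}{\varphi_{2s}(z)}=2^pe^{\|b\|^2/(6s^2)},
\end{equation}
and $\zeta(b)=0$ if there is no such $i$. Finally, let $\mathcal B_0\eq\{b:\EV(b;y)<2/\delta\}$.

If no tuning qualifies in the pilot stage, we put $n=0$, $q_b=0$, $A_b=0$ and $\mathcal B_0=\R^p$.

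\subsubsection{Completion stage}
Compute $R_m$ from the samples that follow the main stage, and define the open sets
\[
\mathcal B_m\eq\mathcal B_{m-1}\cap\Big\{b:\|R_m(b)\|^2<2pm\log\frac{4pm(m+1)}{\delta}\Big\},\qquad m\ge1.
\]
Stop at the first $m\ge0$ for which $\zeta$ takes at most one value on $\mathcal B_m\cap\mathbb Q^p$. Report that value as $\ben$, or report $0$ if the set is empty. The total sample size is $N^{EN}=2m_0+p+n+2m$.

\subsection{Exact normality and statistical efficiency}
The construction uses neither $F$ nor the input distribution. Our first theorem is nonasymptotic.

\begin{thm}\label{thm:exact}
Let $s>0$ and $\delta\in(0,1)$. For every $\beta_0$ and every $F$, the ENE stops almost surely, and there is a vector $\xi\sim\N(0,I_p)$, independent of the input, such that
\[
\PP\big(\ben=\beta_0+s\,\xi\ \big|\ \{u_k\}\big)\ge1-\delta\quad\text{almost surely}.
\]
In particular, the ENE is $(s,\delta)$-normal.
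\end{thm}

In the next two theorems, $\beta_0$, $F$ and the input distribution are fixed, $s\to0$, and $\delta=\delta(s)$ is such that the radius \eqref{radius} tends to some $r_0\in[0,\infty)$.

\begin{thm}\label{thm:upper}
For every $v>V(r_0)$, we have $\PP(N^{EN}\le v/s^2)\to1$.
\end{thm}

\begin{thm}\label{thm:lower}
Suppose also that $\delta\to0$. For every family $(N,\widehat\beta)$ of $(s,\delta)$-normal estimators, even one that knows the input distribution, and every $v<V(r_0)$, we have $\PP(N\le v/s^2)\to0$. Consequently,
\[
s^2N^{EN}\xrightarrow{p}V(r_0).
\]
\end{thm}

Thus a single estimator is optimal at every noise distribution. Suppose that $\FI(F)<\infty$ and $r_0=0$. Then the ENE uses the CRLB sample size $n^*=1/(s^2\sigma_u^2\FI(F))$ to first order, while its distance from normality may be as small as $\exp(-n^*/\log n^*)$. For comparison, a Berry--Esseen bound has order $(n^*)^{-1/2}$, with a constant that depends on the noise.

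The exceptional event cannot be removed. The obstruction is of the same type as the one for Bernoulli factories \cite{keane}.

\begin{prop}\label{prop:zero}
No sequential estimator is $(s,0)$-normal.
\end{prop}

\section{Practical issues}\label{sec:4}

\subsection{Reuse of methods designed for Gaussian noise}
A normal estimate of known covariance can be split into independent Gaussian measurements, as in data fission \cite{fission}. It can therefore stand in for an entire Gaussian experiment.

\begin{thm}\label{thm:transfer}
Consider any experiment of finite length on the system \eqref{fir} with $\N(0,\sigma^2)$ noise. Its input may be chosen by feedback, provided that its regressors always satisfy $\sigma^{-2}\sum_kx_kx_k^T\prec s^{-2}I_p$. From an $(s,\delta)$-normal estimate one can generate an input--output record whose distribution is within $\delta$, in total variation, of the distribution of the record of that experiment, for every $\beta_0$ and $F$.
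\end{thm}

Order tests, regularized estimates and adaptive experiment designs can be applied to the generated record. Every probability statement proved for them under Gaussian noise then holds under the unknown noise, up to $\delta$.

\subsection{Gaussian inputs}
Let $C(t)\eq\MI(W;\varepsilon+W)$, where $W\sim\N(0,t)$ is independent of $\varepsilon$. This is the information rate of the additive noise channel with Gaussian signals of power $t$.

\begin{thm}\label{thm:gauss}
Suppose that the input is Gaussian, and let $r_0>0$.
\begin{enumerate}[(i)]
\item $V(r_0)=r_0^2/(2C(\sigma_u^2r_0^2))$. Hence $N^{EN}/\log(1/\delta)\xrightarrow{p}1/C(\sigma_u^2r_0^2)$ as $s\to0$ and $r\to r_0$.
\item If $\FI(F)<\infty$, then $V(r_0)\ge r_0^2/\log(1+\sigma_u^2r_0^2\FI(F))>V(0)$.
\item Let $(N,\widehat\beta)$ be sequential estimators that merely satisfy $\PP(\|\widehat\beta-\beta_0\|>r_0)\le\delta$ for all $\beta_0$ and $F$. Then, for every $\gamma>0$,
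\[
\PP\Big(N\le(1-\gamma)\frac{\log(1/\delta)}{C(\sigma_u^2r_0^2)}\Big)\to0\quad\text{as }\delta\to0.
\]
\end{enumerate}
\end{thm}

By (ii), the CRLB is attainable in Theorems \ref{thm:upper} and \ref{thm:lower} if and only if $r_0=0$. To read (iii), run the ENE with tolerance $\delta/2$ and with $s$ chosen so that $\PP(s\|\xi\|>r_0)=\delta/2$. It then meets the requirement of (iii), and by (i) it attains the bound. Prescribing the whole error distribution therefore costs nothing, to first order, beyond prescribing one confidence ball.

\subsection{Limitations}
The ENE identifies a statistical limit and is not an efficient algorithm. It averages over all permutations, optimizes over $\R^p$, and uses a schedule $j(s),K(s)$ obtained by a diagonal argument. Its normality is uniform in $F$, whereas the limit of its sample size is pointwise in $F$. That limit holds in probability. The completion stage is rarely needed but can be long, and we make no claim about $\E N^{EN}$. Finally, when $\FI(F)=\infty$ and $r_0=0$, we obtain $N^{EN}=o_p(s^{-2})$ without identifying the exact order.

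\section{Examples}\label{sec:5}

\textbf{Gaussian noise and Gaussian input.} Let $F=\N(0,\sigma^2)$ and $z=\sigma_u^2r_0^2/\sigma^2$. Then $C(\sigma_u^2r_0^2)=\frac12\log(1+z)$ and
\[
\frac{V(r_0)}{V(0)}=\frac{z}{\log(1+z)}.
\]
If $F$ is known, one can sample until $X^TX\succeq\sigma^2s^{-2}I_p$ and add independent Gaussian noise to LS. This gives an exactly normal error with $s^2N\to V(0)$. The ratio in Table \ref{tab} is therefore the exact price of not knowing the noise. The alternatives used to prove Theorem \ref{thm:lower} are Gaussian in this case, so an unknown distribution costs no more than an unknown variance.

\begin{table}[ht]
\centering
\caption{Optimal sample size for Gaussian noise and Gaussian input, from the closed form.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$z$ & $0.01$ & $0.1$ & $1$ & $10$\\
\midrule
limit of $\log(1/\delta)/N$ & $0.005$ & $0.048$ & $0.347$ & $1.199$\\
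sample size relative to the CRLB & $1.005$ & $1.049$ & $1.443$ & $4.170$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Heavy tails.} Student noise with $\nu$ degrees of freedom has $\FI(F)=(\nu+1)/(\nu+3)$. For Cauchy noise and $r_0=0$, the ENE produces a normal error from about $2/(s^2\sigma_u^2)$ samples.

\textbf{Binary input without noise.} If $u_k=\pm1$ and $\varepsilon=0$, then $D(\Delta)=H(x^T\Delta)\ge\log2$ for $\Delta\neq0$, with equality on the coordinate axes. Hence $V(r_0)=r_0^2/(2\log2)$, and for $r_0>0$ about $\log_2(1/\delta)$ samples are needed. They rule out a noise that happens to imitate the input.

\section{Conclusion}\label{sec:6}
The error of FIR identification can be made exactly normal, outside an event of prescribed probability, with no knowledge of the noise distribution. The noise then affects only the length of the experiment. The optimal length is given by the CRLB when the exceptional probability is subexponential, and by the mutual information between regressor and residual when it is exponential. A computationally efficient construction, and one that is optimal in expected length, remain open.

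\section*{Appendix}
Appendix A proves the theorems. Appendix B analyzes the stages of the estimator and states the change of measure. Appendix C studies the function $D$, and Appendix D lists the standard tools.

\newappendix{A}{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:exact}}

\textbf{1. Distribution of $\zeta(\beta_0)$.}
Let $\mathcal H$ be generated by the whole input, the pilot data and the order statistics of the main-stage noise. The function $q\eq q_{\beta_0}$ is $\mathcal H$-measurable. Given $\mathcal H$, the main-stage noise is a uniformly random arrangement of its order statistics, so
\[
\E\big[\varphi_\tau(z-\widetilde\beta(y))\chi(z;y)\,\big|\,\mathcal H\big]=q(z).
\]
Write $\varphi\eq\varphi_s(\cdot-\beta_0)$. On the event $U<A_{\beta_0}$, the vector $Z$ has the conditional sub-probability density $q\varphi/\max\{q,\varphi\}=q\wedge\varphi$. The complementary event has conditional probability $1-\int q\wedge\varphi=\int(\varphi-q)_+$. When this is positive, the rejection sampler \eqref{resample} stops almost surely and has density proportional to $(\varphi-q)_+$. Given $\mathcal H$, it is independent of $(y,Z,U)$.

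Thus $\zeta(\beta_0)$ has conditional density $q\wedge\varphi+(\varphi-q)_+=\varphi$. The vector $\xi\eq(\zeta(\beta_0)-\beta_0)/s$ is standard normal and independent of $\mathcal H$.

\textbf{2. Almost surely, $\zeta$ is constant near $\beta_0$.}
For fixed input and pilot data, $\log\EV(b;y)$ is bounded and Lipschitz in $y$, uniformly in $b$. Hence $\chi(z;y)$ is continuous in $y$, and $q_b(z)$ is continuous in $b$ for each $z$. The right-hand sides of the inequalities \eqref{accept} and \eqref{resample} are therefore continuous in $b$. Almost surely, $\zeta(\beta_0)$ is decided by finitely many of these comparisons, and none of them is a tie. They have the same outcomes for all $b$ in a neighborhood of $\beta_0$.

\textbf{3. Termination and correctness.}
By Lemma \ref{lem:robust}(i) and the Borel--Cantelli lemma, $R_m(\beta_0)/m\to0$ almost surely. By part (ii) of that lemma, $\mathcal B_m$ is eventually contained in any neighborhood of $\beta_0$. So the procedure stops.

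Conditionally on the input and the pilot data, \eqref{evalue} and Markov's inequality give $\PP(\beta_0\notin\mathcal B_0)\le\delta/2$. By Lemma \ref{lem:robust}(i), the later sets exclude $\beta_0$ with additional probability at most $\sum_m\delta/(2m(m+1))=\delta/2$. If $\beta_0$ belongs to the final open set $\mathcal B_m$, that set contains rational points at which $\zeta=\zeta(\beta_0)$. In that case $\ben=\zeta(\beta_0)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:A2}

\textbf{1. The schedule.}
For each $j$, choose $K_j$ and then $s_j\le j^{-2}$, decreasing in $j$, as follows. The conclusions of Lemmas \ref{lem:pilot} and \ref{lem:block} must hold with $\gamma=j^{-2}$ and $K=K_j$, for each of $\Theta_1,\dots,\Theta_j$ and all $s\le s_j$. The thresholds in those lemmas do not depend on the system, so these sequences depend only on $p$. Let $j(s)$ be the largest $j$ with $s\le s_j$, or $1$ if there is none, and put $K(s)=K_{j(s)}$. Then $j(s)\to\infty$, and $s^{1/2}\le1/j(s)$ for small $s$.

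\textbf{2. A tuning with positive margin.}
Fix a rational $v'\in(V(r_0),v)$ and a rational $\eta\in(0,1/2)$ with $v'>(1+4\eta)V(r_0)$. By Proposition \ref{prop:V}, $\sigma_u^2\FI(F)>(1+4\eta)/v'$. Since $\kappa_1,\kappa_2\to\sigma_u^2$ as $B\to\infty$, \eqref{fisher} provides $g$ and $B$ for which the first two numbers in \eqref{margin}, with $v'$ in place of $v$, are positive. This fixes $\rho$.

By \eqref{V} and the positivity of $D$ (Lemma \ref{lem:cover}),
\[
D(\Delta)>(1+\eta)\frac{\|\Delta\|^2\wedge r_0^2}{2v'}\qquad\text{for all }\Delta\ne0.
\]
Lemma \ref{lem:cover} then gives a finite set $\mathcal C$ for which the third number is positive at $r_0$. So $\Theta^*=(v',\eta,B,g,\mathcal C)$ has $\mu(\Theta^*,r_0)>0$.

\textbf{3. The sample size.}
The margin is continuous in $r$. For small $s$ and $j=j(s)$, the tuning $\Theta^*$ is therefore among the first $j$, and
\[
\mu(\Theta^*,r)\ge3/j,\qquad r\le j,\qquad\E u^4\le j.
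\]
By Lemmas \ref{lem:robust}(iii) and \ref{lem:pilot}, the following holds with probability at least $1-1/j-o(1)$. We have $\|\bini-\beta_0\|\le s^{2/3}$, and for each of the $j$ tunings the total error of $\widehat\alpha,\widehat\omega,\widehat\mu$ is at most $s^{1/2}\le1/j$. On this event $\Theta^*$ qualifies. The selected tuning thus has first component at most $v'$ and true margin at least $1/j$.

Because $p$ samples are discarded, the subsequent data are independent of the pilot. We can apply Lemma \ref{lem:block} conditionally on the pilot, and the procedure stops at $m=0$ with probability tending to one. Then $N^{EN}\le v'/s^2+O(s^{-3/2})\le v/s^2$ for small $s$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume $v>0$. Put $n=\lfloor v/s^2\rfloor$.

\textbf{1. The case $r_0>0$.}
Choose $\Delta\ne0$ with $D(\Delta)<(\|\Delta\|^2\wedge r_0^2)/(2v)$. Let $\QQ$ be the alternative in Lemma \ref{lem:change}, and let $A=\{N\le n,\ \|\widehat\beta-\beta_0\|\le\sqrt s\}$. Under $\QQ$ the true parameter is $\beta_0-\Delta$. Normality and $\delta=2e^{-r^2/(2s^2)}$ give
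\[
\QQ(A)\le\delta+\PP\big(s\|\xi\|\ge\|\Delta\|-\sqrt s\big)=\exp\Big\{-\frac{\|\Delta\|^2\wedge r_0^2+o(1)}{2s^2}\Big\},
\]
where $\xi\sim\N(0,I_p)$. By Lemma \ref{lem:change}, $\PP(A)\to0$. Normality under $\PP$ gives $\PP(\|\widehat\beta-\beta_0\|>\sqrt s)\to0$, and the claim follows.

\textbf{2. The case $r_0=0$.}
Now $\FI(F)<\infty$ and $a\eq(v\sigma_u^2\FI(F))^{1/2}<1$. Suppose that $\PP(N\le n)\ge3\gamma>0$ along a sequence $s\to0$. Choose $L$ with $\PP(\|\xi\|>L)<\gamma$. The event $A=\{N\le n,\ \|\widehat\beta-\beta_0\|\le Ls\}$ eventually has probability at least $2\gamma$.

Fix $t>L$, and let $\QQ$ correspond to the parameter $\beta_0+ts[1,0,\dots,0]^T$ and the same $F$. Apply Lemma \ref{lem:lan} conditionally on the input, with $c_k=ts\,u_{k-1}$. Under $\PP$, the log-likelihood ratio of $\QQ$ to $\PP$ for $n$ samples tends in distribution to $\N(-a^2t^2/2,a^2t^2)$. It eventually falls below $-a^2t^2/2-atL$ with probability less than $\gamma$. Hence, for small $s$,
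\[
\gamma\,e^{-a^2t^2/2-atL}\le\QQ(A)\le\delta+e^{-(t-L)^2/2}.
\]
Letting $s\to0$ and then $t\to\infty$ contradicts $a<1$.

The last assertion of the theorem follows from Theorems \ref{thm:exact} and \ref{thm:upper}. \qed

\subsection{Proof of Proposition \ref{prop:zero}}
Take standard Cauchy noise and $\beta_0=0$. For some $n$ and $L$, the event
\[
A=\big\{N\le n,\ \|\widehat\beta\|\le L,\ |y_k|+\|x_k\|\le L\text{ for }k\le n\big\}
\]
has positive probability. On $A$, the likelihood ratio of a parameter $b$ to the parameter $0$ is at least $(1+L^2(1+\|b\|)^2)^{-n}$. So the probability of $\|\widehat\beta\|\le L$ under $b$ decays at most polynomially in $\|b\|$. This is impossible if $\widehat\beta\sim\N(b,s^2I_p)$. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}
Randomization does not increase total variation, so we may assume $\widehat\beta\sim\N(\beta_0,s^2I_p)$. We maintain a matrix $\Lambda\succ0$ and a vector $Y$ that is $\N(\Lambda\beta_0,\Lambda)$ given the record generated so far. Initially $\Lambda=s^{-2}I_p$ and $Y=\Lambda\widehat\beta$.

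When the experiment requests the regressor $x$, put $d=x/\sigma$. The constraint on the regressors gives $\Lambda-dd^T\succ0$, that is, $d^T\Lambda^{-1}d<1$. With a new $\xi'\sim\N(0,1)$, set
\[
z=d^T\Lambda^{-1}Y+(1-d^T\Lambda^{-1}d)^{1/2}\xi'
\]
and return the output $\sigma z\sim\N(x^T\beta_0,\sigma^2)$. Since $\Cov(Y,z)=d$ and $\Var z=1$, the vector $Y-dz$ is independent of $z$ and has distribution $\N((\Lambda-dd^T)\beta_0,\Lambda-dd^T)$. Replace $(\Lambda,Y)$ by $(\Lambda-dd^T,Y-dz)$ and continue. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
Here $D(\Delta)=C(\sigma_u^2\|\Delta\|^2)$. For independent $W\sim\N(0,t)$ and $W'\sim\N(0,t')$, the chain rule gives
\begin{equation}\label{chain}
C(t+t')=C(t)+\MI(W';\varepsilon+W+W').
\end{equation}
The last term is nonnegative, and it is nonincreasing in $t$ by data processing. So either $C$ is infinite on $(0,\infty)$, or it is finite, nondecreasing and concave with $C(0)=0$. In the latter case $C(t)/t$ is nonincreasing. In both cases the supremum in \eqref{V} is attained at $\|\Delta\|=r_0$, which proves (i).

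For (ii), apply Lemma \ref{lem:local} with the noise $\varepsilon+W$ in \eqref{chain}. It shows that the right derivative of $C$ at $t\ge0$ is $\frac12\FI(F*\N(0,t))$. Stam's inequality \cite{stam} states that $1/\FI(F*\N(0,t))\ge1/\FI(F)+t$. Integration yields $C(t)\le\frac12\log(1+t\FI(F))$, and (ii) follows from (i).

For (iii), we may assume $\gamma<1$. Let $n$ be the integer part of the stated bound. If $C$ is infinite, then $n=0$. The behavior of the estimator before it sees any data does not depend on $\beta_0$, and comparing two distant parameters gives $\PP(N=0)\le2\delta$. Otherwise, choose by continuity a vector $\Delta$ with $\|\Delta\|>r_0$ and $(1-\gamma)D(\Delta)<C(\sigma_u^2r_0^2)$. The event $\{N\le n\}$ is the union of the two events
\[
A_\pm=\{N\le n,\ \|\widehat\beta-(\beta_0\mp\Delta)\|>r_0\}.
\]
Each has probability at most $\delta$ under the corresponding alternative of Lemma \ref{lem:change}. Hence $\PP(A_\pm)\to0$. \qed

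\newappendix{B}{Lemmas used in the proofs of theorems}

\begin{lem}\label{lem:robust}
\begin{enumerate}[(i)]
\item $\PP(\|R_m(\beta_0)\|\ge t\mid\{u_k\})\le2p\,e^{-t^2/(2pm)}$ for $t>0$.
\item There is $c>0$ such that, almost surely, for all large $m$ and all $b$,
\[
\|R_m(b)-R_m(\beta_0)\|\ge c\,m\,(\|b-\beta_0\|\wedge1).
\]
\item $\PP(\|\bini-\beta_0\|\le s^{2/3})\to1$ as $s\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
The variables $\varepsilon_i'=\varepsilon_{2i}-\varepsilon_{2i-1}$ are independent and symmetric. Hoeffding's inequality for each coordinate gives (i).

For (ii), write $b=\beta_0-t\theta$ with $\|\theta\|=1$ and $t\ge0$. Then
\[
\theta^T\big(R_m(b)-R_m(\beta_0)\big)=\sum_{i=1}^m\frac{d_i^T\theta}{1+\|d_i\|}\big[\tanh(\varepsilon_i'+t\,d_i^T\theta)-\tanh\varepsilon_i'\big].
\]
Each term is nonnegative and nondecreasing in $t$. If $t\le1$ and $\|d_i\|,|\varepsilon_i'|\le L$, it is at least $t(d_i^T\theta)^2/((1+L)\cosh^2(2L))$. Since $d_i^T\theta$ is a nontrivial linear combination of independent inputs, $\E d_id_i^T\succ0$. This remains true after restriction to $\{\|d_i\|,|\varepsilon'_i|\le L\}$ for large $L$. The strong law for finitely dependent sequences proves (ii).

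By (i), $\|R_{m_0}(\beta_0)\|<m_0^{0.51}$ with probability tending to one. A rational point with this property then exists, and (ii) gives $\|\bini-\beta_0\|=O_p(m_0^{-0.49})=o_p(s^{2/3})$.
\end{proof}

In the next two lemmas, all constants and thresholds may depend on $p,\Theta,j,\gamma$, and those concerning $s$ may also depend on $K$. They do not otherwise depend on the input distribution, $F$, $\beta_0$ or $\delta$. The same applies to the symbols $O$, $o$ and $O_p$ in the proofs.

\begin{lem}\label{lem:pilot}
Fix $\Theta$, $j$ and $\gamma>0$. For all sufficiently small $s$, whenever $\E u^4\le j$,
\[
\PP\big(\|\bini-\beta_0\|\le s^{2/3},\ |\widehat\alpha-\alpha|+|\widehat\omega-\omega|+|\widehat\mu-\mu|>s^{1/2}\big)\le\gamma.
\]
\end{lem}

\begin{proof}
The functions $g$, $g^2$, $g'$ and $\log w(i|\cdot)$ are bounded and Lipschitz. On the event $\|\bini-\beta_0\|\le s^{2/3}$, replacing the residuals by the true noises changes each estimate by $O_p(s^{2/3})$, uniformly in $\Delta$. After this replacement, each average is within $O_p(m_0^{-1/2})=O_p(s^{3/4})$ of its mean. This follows from Chebyshev's inequality and finite dependence, and from Lemma \ref{lem:vc} for the averages indexed by $\Delta$. Entropy on a finite set is H\"older continuous of order $3/4$, so the error in $H(a(x))$ is $O_p(s^{9/16})$. All these errors are $o_p(s^{1/2})$.
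\end{proof}

\begin{lem}\label{lem:block}
Fix $\Theta$, $j$ and $\gamma>0$. For every sufficiently large $K$, the following holds for all sufficiently small $s$. Suppose that $\E u^4\le j$, $r\le j$ and $\mu(\Theta,r)\ge1/j$. Run the main stage with $\Theta$ and with nonrandom values satisfying
\[
\|\bini-\beta_0\|\le s^{2/3},\qquad|\widehat\alpha-\alpha|+|\widehat\omega-\omega|\le s^{1/2},\qquad\widehat\omega\ge0.
\]
Then, with probability at least $1-\gamma$, $\zeta(b)=Z$ for all $b\in\mathcal B_0$.
\end{lem}

\begin{proof}
\textbf{1. A typical event.}
Let $\Omega$ be the event on which the following three conditions hold.
\begin{enumerate}[(a)]
\item $n^{-1}\sum_k\|x_k\|^2\le2B$.
\item The averages of $\tx_k\tx_k^T$, $\tx_kx_k^T$ and $\tx_kx_k^Tg'(\varepsilon_k)$ are within $s^{1/2}$ of $\kappa_2I_p$, $\kappa_1I_p$ and $\alpha I_p$, respectively. The averages of $g(\varepsilon_k)$, $g(\varepsilon_k)^2$ and $g'(\varepsilon_k)$ are within $s^{1/2}$ of their means.
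\item $|n^{-1}\log\EV_c(b;y)-J_c(\bini-b)|\le1/(2j)$ for all $b\in\R^p$ and $c\in\mathcal C$.
\end{enumerate}
We have $\PP(\Omega)=1-o(1)$. For (a) and (b), use Chebyshev's inequality. For (c), use Stirling's formula and Lemma \ref{lem:vc}, noting that $e_k(b)$ differs from $\varepsilon_k+x_k^T(\bini-b)$ by at most $s^{2/3}\|x_k\|$.

Since $\|\tx_k\|\le2B\sqrt p$, Taylor's formula gives, on $\Omega$ and with $\Delta=\beta_0-b$,
\begin{equation}\label{taylor}
\|S(b;y)-S(\beta_0;y)-n\alpha\Delta\|\le n\|\Delta\|\big(s^{1/2}+2\sqrt pB^3\|\Delta\|\big).
\end{equation}
Since $\sum_k\tx_k=0$, we have $\E\|S(\beta_0;y)\|^2=O(n)$. Applying \eqref{taylor} at $b=\bini$ gives $\widetilde\beta(y)-\beta_0=S(\beta_0;y)/(n\widehat\alpha)+O(s^{7/6})$. Hence there is a constant $L$, not depending on $K$, such that for small $s$ the event
\[
\Omega'\eq\Omega\cap\{s\|S(\beta_0;y)\|\le L,\ \|Z-\beta_0\|\le Ls\}
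\]
has probability at least $1-\gamma/2$. We work on $\Omega'$.

\textbf{2. The proposal passes the screening.}
We show that $G(Z;y)\ge1$. Let $\|b-Z\|\ge Ks$.

Suppose first that $\|b-\bini\|\ge\rho$. By (c) and the third number in \eqref{margin},
\[
\log\EV(b;y)\ge(1+\eta)\frac{\|b-\bini\|^2\wedge r^2}{2s^2}+\frac v{2js^2}-\log(2|\mathcal C|).
\]
The map $z\mapsto\|b-z\|^2\wedge r^2$ is $2j$-Lipschitz, and $\|Z-\bini\|=O(s^{2/3})$. So the expression in braces in \eqref{gate} is at least $v/(2js^2)-O(s^{-4/3})\ge1$.

Suppose next that $\|b-\bini\|<\rho$, so that $\|\Delta\|\le2\rho$. Let $\lambda\in s\mathbb Z^p$ be nearest to $\Delta$. Then $\|\lambda-\Delta\|\le s\sqrt p$ and $\|\lambda\|\le3\rho<1$. By (a) and (b), the empirical variance of the $g(e_k(b))$ is at most $\Var g(\varepsilon)+12B^3\rho+o(1)$. It is also at most $B^2$, as is $\kappa_2$. Apply Lemma \ref{lem:perm}(iii) with $w_k=\lambda^T\tx_k$. The number $z$ in that lemma is at most $6\sqrt pB^2\rho\le1/2$, so $1/(1-z)\le1+12\sqrt pB^2\rho$, and
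\[
\log\E_\pi\exp\{\lambda^TS(b;y^{b,\pi})\}\le\frac{n\|\lambda\|^2}2\big(\omega+24pB^6\rho+o(1)\big).
\]
Put $t=\|\Delta\|/s$. We combine this bound with \eqref{taylor} and the weight of $\EV_\lambda$ in $\EV$. For a constant $L'$ that does not depend on $K$,
\begin{align*}
\log\EV(b;y)&\ge\frac v2\big(2\alpha-\omega-32pB^6\rho-o(1)\big)t^2-L'(1+t)\\
&\ge\frac{1+2\eta}2\,t^2-L'(1+t).
\end{align*}
The second inequality uses the first number in \eqref{margin} and $32pB^6\rho v\le\eta$. Since $K\le\|b-Z\|/s\le t+L$, the last expression exceeds $1+(1+\eta)\|b-Z\|^2/(2s^2)$ when $K$ is large. Thus $G(Z;y)\ge1$ and $\chi(Z;y)=1$.

\textbf{3. Distant hypotheses accept.}
Let $b\in\mathcal B_0$ and $\|b-Z\|\ge Ks$. We have $\log\EV(b;y)<r^2/(2s^2)$ and $G(Z;y)>0$, which forces $\|b-Z\|<r$. A permutation contributes to $q_b(Z)$ only if $G(Z;y^{b,\pi})>0$, and this implies
\[
\EV(b;y^{b,\pi})>\exp\Big\{(1+\eta)\frac{\|b-Z\|^2}{2s^2}\Big\}.
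\]
By \eqref{evalue}, Markov's inequality and $\varphi_\tau\le\eta^{-p/2}\varphi_s(0)$,
\[
q_b(Z)\le\eta^{-p/2}e^{-\eta K^2/2}\,\varphi_s(Z-b)\le\varphi_s(Z-b)
\]
for large $K$. Hence $A_b=1$.

\textbf{4. Nearby hypotheses accept.}
Now fix $K$. We claim that
\begin{equation}\label{llt}
s^p\sup_z\big|\E_\pi\varphi_\tau\big(z-\widetilde\beta(y^{b,\pi})\big)-\varphi_s(z-b)\big|=o(1),
\end{equation}
uniformly over data in $\Omega$ and over $\|b-\beta_0\|\le(K+L)s$. It suffices to consider an arbitrary sequence of systems, data and points $b$, along which $s\to0$ and $\omega/(v\alpha^2)$ tends to a limit $\sigma_*^2$. Only $\pi$ is random in this step.

Put $h=b-\bini=O(s^{2/3})$. The residual of $\bini$ for the output $y^{b,\pi}$ is $e_{\pi(k)}(b)+x_k^Th$. By Taylor's formula and (a),
\[
\widetilde\beta(y^{b,\pi})-b=\frac1{n\widehat\alpha}\sum_k\tx_kg(e_{\pi(k)}(b))
+\Big[\frac1{n\widehat\alpha}\sum_k\tx_kx_k^Tg'(e_{\pi(k)}(b))-I_p\Big]h+O(\|h\|^2).
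\]
The averages of $g$, $g^2$ and $g'$ over the $e_k(b)$ differ by $O(s)$ from those over the $\varepsilon_k$. By (a), (b) and Lemma \ref{lem:perm}(i), each entry of the matrix in brackets has mean $O(s^{1/2})$ and variance $O(1/n)$. The last two terms are therefore $O_p(s^{7/6})$.

Apply Lemma \ref{lem:perm}(ii) to each linear functional of the first term. It shows that $(\widetilde\beta(y^{b,\pi})-b)/s$ tends in distribution to $\N(0,\sigma_*^2I_p)$. Also $\tau^2/s^2\to1-\sigma_*^2\ge\eta$. The translates of $\varphi_{\tau/s}$ are uniformly bounded and uniformly Lipschitz, and weak convergence is uniform over such a class. This proves \eqref{llt}.

If $\|b-Z\|<Ks$, then $s^p\varphi_s(Z-b)\ge\varphi_1(0)e^{-K^2/2}$. Since $\chi\le1$, \eqref{llt} gives $q_b(Z)\le(1+o(1))\varphi_s(Z-b)$. Together with steps 2 and 3, this shows that $\inf_{b\in\mathcal B_0}A_b\ge1-o(1)$ on $\Omega'$. The variable $U$ is common to all $b$ and independent of the data and $Z$, so the lemma follows.
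\end{proof}

\begin{lem}\label{lem:change}
Let $D(\Delta)<\infty$. Let $\QQ$ be the distribution of the data when the parameter is $\beta_0-\Delta$ and the noise is i.i.d. with the distribution of $\varepsilon+x^T\Delta$. Suppose that the events $A$ depend only on the first $n$ samples and on independent randomization, where $n\to\infty$. If $\limsup n^{-1}\log\QQ(A)<-D(\Delta)$, then $\PP(A)\to0$.
\end{lem}

\begin{proof}
Since $D(\Delta)<\infty$, the joint distribution of $(x,\varepsilon+x^T\Delta)$ has a density $e^{\iota}$ with respect to the product of its marginals. Under the joint distribution, $\iota$ is integrable with mean $D(\Delta)$. Put $e_k=y_k-x_k^T(\beta_0-\Delta)$. Given the input, the $e_k$ are independent under both measures. So the likelihood ratio of $\PP$ to $\QQ$ is $\exp\sum_{k\le n}\iota(x_k,e_k)$. For $\gamma>0$,
\[
\PP(A)\le\PP\Big(\frac1n\sum_{k\le n}\iota(x_k,e_k)>D(\Delta)+\gamma\Big)+e^{n(D(\Delta)+\gamma)}\QQ(A).
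\]
The first term tends to zero by the law of large numbers. The second does so when $\gamma$ is small.
\end{proof}

\newappendix{C}{Properties of the information in the residual}

Expansions of the following type are classical under regularity conditions \cite{prelov}. We give a proof for arbitrary $F$.

\begin{lem}\label{lem:local}
As $\Delta\to0$, $D(\Delta)/\|\Delta\|^2\to\sigma_u^2\FI(F)/2\in(0,\infty]$.
\end{lem}

\begin{proof}
\textbf{1. Lower bound.}
For bounded $\phi(x,e)$, the mutual information is at least the mean of $\phi$ under the joint distribution, minus the logarithm of the mean of $e^\phi$ under the product of the marginals. Take $\phi(x,e)=\Delta^T(\psi_B(x)-\E\psi_B(x))g(e)$ with $g\in\mathcal G$. Taylor's formula gives
\[
D(\Delta)\ge\big(\kappa_1\E g'(\varepsilon)-\tfrac12\kappa_2\E g(\varepsilon)^2\big)\|\Delta\|^2+O(\|\Delta\|^3).
\]
Let $\Delta\to0$, then $B\to\infty$, and use \eqref{fisher}.

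\textbf{2. Upper bound.}
Let $\FI(F)<\infty$ and $h=\sqrt f$. Write $\Ent(Y)=\E Y\log Y-\E Y\log\E Y$, where expectations are over $x$. For $\Delta=t\theta$ with $\|\theta\|=1$ and $t>0$,
\[
D(\Delta)=\int\Ent\big((h(z)+tY_z)^2\big)\,\mathrm dz,\qquad Y_z\eq\frac{h(z-t\,x^T\theta)-h(z)}t.
\]
We have $|Y_z|\le\|x\|M(z)$, where $M\in L^2(\R)$ is the uncentered Hardy--Littlewood maximal function of $h'$. By Lemma \ref{lem:ent}, the integrand divided by $t^2$ is at most
\begin{equation}\label{dominate}
3(\E Y_z^4)^{1/2}\le3M(z)^2(\E\|x\|^4)^{1/2},
\end{equation}
which is integrable. For almost every $z$, dominated convergence gives $Y_z+h'(z)x^T\theta\to0$ in fourth mean, uniformly in $\theta$.

If $h(z)=0$ at such a point, then $h'(z)=0$, and the left side of \eqref{dominate} tends to zero. If $h(z)>0$, use $\Ent(Y)\le\E[Y\log(Y/c)-Y+c]$ with $c=h(z)^2$. The integrand is then at most $h(z)^2\,\E\Phi(tY_z/h(z))$, where
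\[
\Phi(w)=2(1+w)^2\log(1+w)-2w-w^2\le2w^2+O(|w|^3)\qquad(w\ge-1).
\]
In both cases, the upper limit of the integrand divided by $t^2$ is at most $2\sigma_u^2h'(z)^2$. The reverse Fatou lemma and $\int h'^2=\FI(F)/4$ finish the proof.
\end{proof}

\begin{lem}\label{lem:cover}
For every $\rho>0$, $\inf_{\|\Delta\|\ge\rho}D(\Delta)>0$. Moreover, let $\ell(\Delta)=\kappa(\|\Delta\|^2\wedge r^2)$ with $\kappa,r\ge0$, and suppose that $D(\Delta)>\ell(\Delta)$ for all $\Delta\ne0$. Then there is a finite set $\mathcal C$ of classifiers with
\[
\inf_{\|\Delta\|\ge\rho}\big\{\max_{c\in\mathcal C}J_c(\Delta)-\ell(\Delta)\big\}>0.
\]
\end{lem}

\begin{proof}
For any real random variable $e$ defined jointly with $x$,
\begin{equation}\label{variational}
\MI(x;e)=\sup_{(a,w)}\big\{H(a(x))+\E\log w(a(x)|e)\big\},
\end{equation}
where the supremum is over classifiers. Indeed, $\MI(x;e)$ is the supremum of $\MI(a(x);e)$ over our partitions, since they generate the Borel sets. For fixed $a$, the expression in braces is at most $\MI(a(x);e)$, with equality when $w$ is the conditional distribution of $a(x)$ given $e$. Mixing that distribution with a small multiple of the uniform one loses arbitrarily little and bounds it away from zero. It can then be approximated in mean by piecewise linear vectors of the required form that are also bounded away from zero.

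Identify $\Delta$ with the unit vector $(1,\Delta)/\langle\Delta\rangle\in\R^{p+1}$. The closure of $\{\|\Delta\|\ge\rho\}$ is then a compact set $\mathcal K$, obtained by adding the points $(0,\theta)$ with $\|\theta\|=1$. Both $J_c$ and $\ell$ extend continuously to $\mathcal K$. At $(0,\theta)$, the scaled residual in \eqref{J} becomes $x^T\theta$, and $\ell=\kappa r^2$.

By \eqref{variational}, $\sup_cJ_c=D>\ell$ at finite points. At $(0,\theta)$, data processing gives, for any $t>r$,
\[
\sup_cJ_c=\MI(x;x^T\theta)\ge D(t\theta)>\kappa r^2.
\]
So the open sets $\{J_c>\ell\}$ cover $\mathcal K$, and a finite subcover gives $\mathcal C$.

Finally, let $\Delta\ne0$. The variable $x^T\Delta$ is not constant, and distinct translates of $F$ are distinct. Hence the residual is not independent of $x$, and $D(\Delta)>0$. The first assertion now follows from the second with $\ell=0$, since $J_c\le D$.
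\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:V}]
Letting $\Delta\to0$ in \eqref{V} and using Lemma \ref{lem:local} gives $V(r)\ge V(0)$. For $\gamma>0$, the same lemma provides $\rho>0$ such that
\[
V(r)\le\max\Big\{V(0)+\gamma,\ \frac{r^2}{2\inf_{\|\Delta\|\ge\rho}D(\Delta)}\Big\}.
\]
By Lemma \ref{lem:cover}, $V$ is finite and continuous at $0$. On $(0,\infty)$, $V$ is nondecreasing and $V(r)/r^2$ is nonincreasing, so $V$ is continuous there too.
\end{proof}

\newappendix{D}{Auxiliary lemmas}

\begin{lem}\label{lem:perm}
Let $w_k$ and $g_k$, $1\le k\le n$, be real numbers with averages $\bar w,\bar g$ and empirical variances $\sigma_w^2,\sigma_g^2$, where $n\ge2$. Let $Y=\sum_kw_kg_{\pi(k)}$ for a uniformly random permutation $\pi$.
\begin{enumerate}[(i)]
\item $Y$ has mean $n\bar w\bar g$ and variance $n^2\sigma_w^2\sigma_g^2/(n-1)$.
\item \textup{\cite{hoeffding}} If the arrays are uniformly bounded, $\bar w=0$ and $\sigma_w^2\sigma_g^2\to\sigma^2\ge0$ as $n\to\infty$, then $Y/\sqrt n$ tends in distribution to $\N(0,\sigma^2)$.
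\item \textup{\cite[Theorem 6]{barber}} Let $\bar w=0$ and $|g_k|\le B$. Put $H_n=\sum_{i\le n}1/i$ and $\varrho_n=(H_n-1)/(n-H_n)$, which tends to zero. If $z\eq\frac23B(1+\varrho_n)\max_k|w_k|<1$, then
\[
\log\E_\pi e^Y\le\frac{(1+\varrho_n)(\sigma_g^2+4B^2\varrho_n)}{2(1-z)}\sum_kw_k^2.
\]
\end{enumerate}
\end{lem}
The case $\sigma^2=0$ of (ii) follows from (i).

\begin{lem}\label{lem:vc}
Fix a classifier $(a,w)$. For $\nu=(\nu_0,\nu_1)\in\R\times\R^p$, put $\phi_\nu(x,e)=\log w(a(x)\,|\,\nu_0e+x^T\nu_1)$. Then
\[
\E\sup_\nu\Big|\frac1n\sum_{k=1}^n\phi_\nu(x_k,\varepsilon_k)-\E\phi_\nu(x,\varepsilon)\Big|\le\frac L{\sqrt n},
\]
where $L$ depends only on $p$ and the classifier.
\end{lem}

\begin{proof}
Each $\log w(i|t)$ is a constant plus an integral of the indicators $1\{t>z\}$ against a finite signed measure in $z$. So it suffices to bound the empirical process indexed by the intersections of one cell with the half-spaces of $\R^{p+1}$. This is a Vapnik--Chervonenkis class. For i.i.d. data the distribution-free bound follows from \cite[Theorems 2.6.7 and 2.14.1]{vdvw}. Our sample is the union of $p$ i.i.d. subsequences.
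\end{proof}

\begin{lem}\label{lem:ent}
If $\E Y^4<\infty$ and $a\in\R$, then $\Ent((a+Y)^2)\le3(\E Y^4)^{1/2}$.
\end{lem}

\begin{proof}
Rothaus's lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent((a+Y)^2)\le\Ent(Y^2)+2\E Y^2$. By Jensen's inequality and $\log t\le\sqrt t$,
\[
\Ent(Y^2)\le\E Y^2\,\log\frac{\E Y^4}{(\E Y^2)^2}\le(\E Y^4)^{1/2}.\qedhere
\]
\end{proof}

The last lemma is the classical local asymptotic normality of location shifts; see \cite[Chapter VI]{hajek}.

\begin{lem}\label{lem:lan}
Let $\FI(F)<\infty$. Let $c_1,\dots,c_n$ be constants, depending on $n$, with $\max_k|c_k|\to0$ and $\sum_kc_k^2\to c^2$. Then $\sum_k\log\{f(\varepsilon_k-c_k)/f(\varepsilon_k)\}$ tends in distribution to $\N(-c^2\FI(F)/2,\,c^2\FI(F))$.
\end{lem}

\begin{proof}
Put $Y_k=\{f(\varepsilon_k-c_k)/f(\varepsilon_k)\}^{1/2}-1$. Since $(\sqrt f)'\in L^2$, we have $Y_k=-\frac12c_k(f'/f)(\varepsilon_k)+o(|c_k|)$ in mean square, and $\E Y_k=-c_k^2\FI(F)/8+o(c_k^2)$. It follows that $\max_k|Y_k|\xrightarrow{p}0$ and $\sum_kY_k^2\xrightarrow{p}c^2\FI(F)/4$. Hence
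\[
2\sum_k\log(1+Y_k)=-\sum_kc_k(f'/f)(\varepsilon_k)-c^2\FI(F)/2+o_p(1),
\]
and Lindeberg's theorem applies.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ljung} L. Ljung. \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{stein56} C. Stein. Efficient nonparametric testing and estimation. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 1, 187--195, 1956.
\bibitem{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 3:267--284, 1975.
\bibitem{bickel} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10:647--671, 1982.
\bibitem{kreiss} J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.}, 15:112--133, 1987.
\bibitem{liumu} Z. Liu and B. Mu. Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039, 2026.
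\bibitem{wtp} E. Wolsztynski, E. Thierry and L. Pronzato. Minimum-entropy estimation in semi-parametric models. \emph{Signal Process.}, 85:937--949, 2005.
\bibitem{sps} B. Cs. Cs\'aji, M. C. Campi and E. Weyer. Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. \emph{IEEE Trans. Signal Process.}, 63:169--181, 2015.
\bibitem{kolumban} S. Kolumb\'an, I. Vajk and J. Schoukens. Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. \emph{Automatica}, 51:326--331, 2015.
\bibitem{glp} S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In \emph{Conference on Learning Theory}, 2023.
\bibitem{compton} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
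\bibitem{stein45} C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.}, 16:243--258, 1945.
\bibitem{chow} Y. S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.}, 36:457--462, 1965.
\bibitem{lecam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{lbp} M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem{propp} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9:223--252, 1996.
\bibitem{wilson} D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In \emph{Monte Carlo Methods}, Fields Inst. Commun. 26, 2000.
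\bibitem{vovk} V. Vovk and R. Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754, 2021.
\bibitem{koning} N. W. Koning. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.
\bibitem{csiszar} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{feng} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30:755--770, 1959.
\bibitem{huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981; 2nd ed., with E. M. Ronchetti, 2009.
\bibitem{keane} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.
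\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control}, 2:101--112, 1959.
\bibitem{prelov} V. V. Prelov and E. C. van der Meulen. An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals. \emph{IEEE Trans. Inform. Theory}, 39:1728--1735, 1993.
\bibitem{hoeffding} W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 22:558--566, 1951.
\bibitem{barber} R. F. Barber. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457, 2024.
\bibitem{vdvw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
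\bibitem{hajek} J. H\'ajek and Z. \v{S}id\'ak. \emph{Theory of Rank Tests}. Academic Press, 1967.
\end{thebibliography}

\end{document}
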